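\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Weighted Laplacian Flow for Arbitrary Positive Densities:\\
Global Solutions on the Whole Space and the Exact Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Laplacian flow (WLF) is a deterministic sampling dynamics whose
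velocity solves a Poisson equation weighted by the target. Gan, Wang and Shi
proved that it is globally well posed on bounded domains for Lipschitz
log-density ratios. We show that WLF has a global solution for every smooth
positive target and every almost everywhere positive initial density, both on
bounded domains and on $\R^d$. No assumption is made on tails, moments, spectral
gap or initial entropy. Every solution converges to the target, and its particle
flow converges to an almost everywhere invertible transport map. We prove
uniqueness for all bounded measurable log-density ratios, and for a class of
unbounded ones, on bounded domains and for whole-space targets that include the
multivariate Cauchy and Student laws. Both Kullback--Leibler divergences are
computed in closed form. When the initial log-density ratio has finite variance
under the initial law, they are asymptotic to half that variance times $e^{-2t}$,
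which doubles the known exponent.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many methods for sampling an unnormalized density $\rho$ start from a
convenient law $q_0$ and deform it continuously into $p=\rho/\int\rho$. In
practice the state space is usually $\R^d$, and $q_0$ is chosen with little
knowledge of $p$. The two densities then have different tails, and their ratio
is unbounded. A theory of such a method should therefore ask as little as
possible of the pair $(p,q_0)$.

The best known example is Langevin dynamics, which is the Wasserstein gradient
flow of the relative entropy \cite{JKO}. Its speed is governed by functional
inequalities for $p$, whose constants degenerate for separated modes and heavy
tails. Stein variational gradient descent \cite{LW} removes the noise, at the
price of a dependence on a kernel.

Gan, Wang and Shi \cite{GWS} recently proposed a different dynamics, the
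weighted Laplacian flow. With $\eta_t=\log(p/q_t)$, $\bar\eta_t=\int\eta_t\,p$
and $\cL\phi=p^{-1}\nabla\cdot(p\nabla\phi)$, it reads
\begin{equation}
\label{eq:system}
 -\cL\phi_t=\eta_t-\bar\eta_t,\qquad
 \frac{d}{dt}X_t=\nabla\phi_t(X_t),\qquad
 \frac{d}{dt}\eta_t(X_t)=-\bigl(\eta_t(X_t)-\bar\eta_t\bigr).
\end{equation}
Their main theorem gives a unique global solution on a bounded smooth domain
when $\eta_0$ is Lipschitz, and they show that
$\KL{q_t}{p}\le e^{-t}\KL{q_0}{p}$. Cai, Gan, Miao and Shi \cite{CGMS} then
studied the system with an added Langevin diffusion, again on a bounded domain,
for $C^{2+\alpha}$ data and with the rate $e^{-t}$. The extension to $\R^d$,
especially for heavy-tailed targets, is left open in \cite{GWS}.

Two obstacles arise. If $\eta_0$ is not $p$-integrable, as for a Gaussian $q_0$
and a Cauchy $p$, the initial velocity is undefined. Moreover, particles might
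escape to infinity. The usual criterion against escape is the integrability of
$|\nabla\phi_t|\,q_t/(1+|x|)$, see \cite{ACF}, and the Poisson equation does not
provide it for general targets (Remark~\ref{rem:flux}). We overcome the first
obstacle by showing that the flow pulls $p$ back to the geometric interpolation
of $p$ and $q_0$, which makes $\eta_t$ exponentially integrable for all $t>0$.
We overcome the second by using the $L^2$ norm in time of the potential itself
as a Lyapunov function.

Several earlier ideas enter. Transporting densities by solving a divergence
equation goes back to Moser \cite{Moser}. The geometric interpolation is the
usual annealing path \cite{Neal}, and Domingo-Enrich and Pooladian \cite{DP}
used its cumulant generating function to obtain $e^{-2t}$ asymptotics for the
Fisher--Rao flow. For constant $p$, \eqref{eq:system} is a semi-stationary
compressible Stokes system with pressure $\log q$. Such systems, with other
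pressure laws, are treated in \cite[Section 8.2]{Lions}, and Szlenk
\cite{Szlenk} proved uniqueness for bounded densities on the torus. Our
compactness argument uses measures on curves as in \cite{Ambrosio} and the
logarithmic functional of \cite{CDL,BC}. Our uniqueness argument is a weighted
version of Yudovich's \cite{Yudovich}, in a Lagrangian form close to that of
\cite{Loeper}.

Our contributions are the following.
\begin{itemize}
\item We prove global existence, and compactness under $L^1$ perturbations of
the datum, for every smooth positive target and every $q_0>0$, on bounded domains
and on $\R^d$. These are all the data for which $\eta_0$ is finite almost
everywhere. The flow has an invertible limit $X_\infty$ that sends $q_0$
exactly to $p$.
\item We prove uniqueness and continuous dependence without any continuity of
$\eta_0$, on bounded domains and for two classes of targets on $\R^d$. One of
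these classes allows polynomial tails of every integrable order.
\item We determine the law of $\eta_t$ for every solution. This yields
convergence for all data, explicit formulas for both relative entropies, and
the sharp rate $e^{-2t}$ with its exact constant.
\end{itemize}

Section~\ref{sec:settings} defines solutions. Section~\ref{sec:well-posedness}
states the well-posedness theorems, and Section~\ref{sec:convergence} treats the
long-time behavior. The well-posedness theorems are proved in
Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Formulation of Weighted Laplacian Flow}
\label{sec:settings}

Throughout, $\Omega$ is either $\R^d$ or a bounded connected open subset of
$\R^d$ with smooth boundary, and $p\in C^\infty(\bar\Omega)$ is a strictly
positive probability density. On $\R^d$ no bounds on $p$ or its derivatives are
implied. The unknown $\omega=\log(\rho/q)$ of \cite{GWS} differs from $\eta$ by a
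constant, so normalizing $\rho$ does not change the dynamics. We write
$\|\cdot\|_j$ for the norm of $L^j(p)$ and $L^j_0(p)$ for its mean-zero subspace.
We fix $\kappa=d+2$, put $\jx=(1+|x|^2)^{1/2}$, identify densities with measures,
and omit $dx$ in integrals. A \emph{positive density} is a probability density
that is positive almost everywhere.

Let $f\in L^2_0(p)$. We say that $\phi\in H^1_{\rm loc}(\bar\Omega)$ solves
$-\cL\phi=f$ \emph{without flux} if
\begin{gather}
 \int\nabla\phi\cdot\nabla h\,p=\int fh\,p
 \quad\text{for all $h\in H^1(\Omega)$ with bounded support},
 \label{eq:weak}\\
 \lim_{k\to\infty}\frac1k\int_{\{|\phi|<k\}}|\nabla\phi|^2p=0.
 \label{eq:noflux}
\end{gather}
On a bounded domain this is the Neumann problem. Condition \eqref{eq:noflux} is
borrowed from the theory of renormalized solutions \cite{BGM}. By the coarea
formula, it says that the average flux through high level sets of $|\phi|$
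vanishes. It is unaffected by adding a constant to $\phi$, and it holds whenever
$\nabla\phi\in L^2(p)$. Lemma~\ref{lem:poisson} shows that, for every target,
such a solution exists and is unique up to a constant. We denote it by $\cG f$.
It belongs to $C^1(\bar\Omega)$ if $f\in L^\kappa_0(p)$.

\begin{definition}
\label{def:solution}
A \emph{solution} of WLF with datum $q_0$ consists of positive densities
$(q_t)_{t\ge0}$ and a measurable map
$x\mapsto(X_t(x))_{t\ge0}\in C([0,\infty);\bar\Omega)$ with the following
properties, where $\eta_t=\log(p/q_t)$.
\begin{enumerate}
\item[(i)] $X_0=\mathrm{id}$ and $q_t=(X_t)_\#q_0$ for all $t$.
\item[(ii)] $\eta_t\in L^\kappa(p)$ for $t>0$. For a.e.\ $x$, the curve $X_t(x)$
is absolutely continuous on bounded intervals and solves
$\dot X_t=\nabla\phi_t(X_t)$ with $\phi_t=\cG(\eta_t-\bar\eta_t)$.
\item[(iii)] There are functions $w_t$, equal a.e.\ to $\eta_t\circ X_t$ for each
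$t\ge0$, such that for a.e.\ $x$ the map $t\mapsto w_t(x)$ is continuous on
$[0,\infty)$, is locally absolutely continuous on $(0,\infty)$, and solves
$\dot w_t=-(w_t-\bar\eta_t)$.
\end{enumerate}
Solutions whose trajectories agree for a.e.\ $x$ are identified.
\end{definition}

\begin{remark}[Classical solutions]
\label{rem:classical}
Let $\Omega$ be bounded and $\eta_0$ Lipschitz. By \cite[Theorem 3.1]{GWS},
\eqref{eq:system} with the Neumann condition has a global solution such that
$\eta\in L^\infty([0,T];C^{0,1}(\bar\Omega))$ and
$\phi\in C([0,T];C^{2,\beta}(\bar\Omega))$ for all $T<\infty$ and $\beta<1$, and
$\eta$ is $C^1$ along characteristics. Liouville's formula gives
\[
 \frac d{dt}\log\bigl[p(X_t)\det DX_t\bigr]=\cL\phi_t(X_t)=\frac d{dt}\eta_t(X_t).
\]
Hence $q_t=pe^{-\eta_t}$ satisfies $q_t(X_t)\det DX_t=q_0$, and we have a
solution in the sense of Definition~\ref{def:solution}. These solutions will
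serve as approximations.
\end{remark}

\begin{remark}[Size of the velocity]
\label{rem:flux}
If $\Omega=\R$, $p$ is even and $f=\operatorname{sign}$, then $\phi=\cG f$
satisfies $p(x)\phi'(x)=\int_{|x|}^\infty p$. For the Cauchy law
$\phi'\notin L^2(p)$, so finite energy cannot replace \eqref{eq:noflux}. If $p$
has no logarithmic moment, then even $\int|\phi'|\,p/\jx$ is infinite.
\end{remark}

\section{Global Well-Posedness}
\label{sec:well-posedness}

\begin{theorem}[Global existence and compactness for all positive data]
\label{thm:existence}
Let $q_0$ be any positive density on $\Omega$.
\begin{enumerate}
\item[(a)] WLF has a global solution with datum $q_0$.
\item[(b)] For every solution, almost every trajectory has finite length on
$[0,\infty)$, and $X_\infty=\lim_{t\to\infty}X_t$ satisfies
$(X_\infty)_\#q_0=p$. For each $t\in[0,\infty]$, the map $X_t$ has a measurable
inverse up to null sets.
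\item[(c)] Let $(q^n,X^n)$ be solutions whose data converge to $q_0$ in
$L^1(\Omega)$. Then there is a solution $(q,X)$ with datum $q_0$ such that,
along a subsequence,
\[
 \sup_{t\ge0}|X^n_t-X_t|\to0\quad\text{in $p$-measure},
\]
and, for every $t>0$, $\eta^n_t\to\eta_t$ in $L^2(p)$ and $q^n_t\to q_t$ in
$L^1(\Omega)$.
\end{enumerate}
\end{theorem}

For uniqueness we write $p=e^{-V}$ and consider three situations.
\begin{enumerate}
\item[(A)] $\Omega$ is bounded.
\item[(B)] $\Omega=\R^d$, $D^2V$ is bounded, and
$\lambda\Var_p(h)\le\|\nabla h\|_2^2$ for some $\lambda>0$ and all $h\in H^1(p)$.
\item[(C)] $\Omega=\R^d$ and, for some $a\in[0,2)$,
\[
 |D^jV(x)|\le C\jx^{a-j}\quad(j=1,2),\qquad
 \liminf_{|x|\to\infty}\jx^{-a}\bigl(x\cdot\nabla V(x)-d\bigr)>0.
\]
\end{enumerate}
Class (B) contains the finite Gaussian mixtures with a common covariance. Class
(C) contains $p\propto e^{-\jx^a}$ for $0<a<2$. With $a=0$ it contains
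$p\propto\jx^{-d-\beta}$ for every $\beta>0$, and all finite mixtures of
multivariate Student laws.

\begin{theorem}[Global well-posedness for rough data]
\label{thm:uniqueness}
Assume (A), (B) or (C), and suppose that
\begin{equation}
\label{eq:data}
 \int\exp\bigl(e^{c_0|\eta_0|}\bigr)\,p<\infty\qquad\text{for some }c_0>0.
\end{equation}
Then WLF has exactly one solution with datum $q_0$. Consequently the whole
sequence converges in Theorem~\ref{thm:existence}(c).
\end{theorem}

Condition \eqref{eq:data} holds for every bounded measurable $\eta_0$. For a
Gaussian target it holds whenever $q_0/p$ and $p/q_0$ are bounded by polynomials.

The proofs use the time $s=1-e^{-t}\in[0,1)$. Away from $s=0$ and $s=1$ the
source in the Poisson equation is bounded in $L^\kappa(p)$, and a Lyapunov
estimate valid for all targets controls the trajectories. Near these endpoints
the source is small in $L^1$ of space and time, so few particles move far. This
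gives a limit measure on trajectories, which a logarithmic estimate shows to be
deterministic. Uniqueness follows from an Osgood inequality for a weighted
distance between two flows.

\section{Convergence}
\label{sec:convergence}

The results of this section apply to every solution, and their proofs do not use
Section~\ref{sec:well-posedness}. For $s\in[0,1]$ let
\[
 b_s=p^{1-s}q_0^s,\qquad Z_s=\int b_s,\qquad r_s=\frac{b_s}{Z_s},\qquad
 m=\min(p,q_0).
\]
Since $b_s=pe^{-s\eta_0}=q_0e^{(1-s)\eta_0}$, we have
\begin{equation}
\label{eq:path}
 m\le b_s\le e^{-\min(s,1-s)|\eta_0|}(p+q_0),\qquad 0<\int m\le Z_s\le1.
\end{equation}
By dominated convergence, $s\mapsto r_s$ is continuous from $[0,1]$ to
$L^1(\Omega)$. For $0<s<1$ we set $\theta_s=\eta_0-\int\eta_0r_s$, so that
$\partial_sr_s=-\theta_sr_s$.

\begin{theorem}[The flow pulls the target back to the geometric path]
\label{thm:pullback}
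For every solution and every $t\ge0$, with $s=1-e^{-t}$,
\begin{equation}
\label{eq:pullback}
 \eta_t\circ X_t=e^{-t}\eta_0-\log Z_s\quad\text{a.e.},\qquad (X_t)_\#r_s=p.
\end{equation}
\end{theorem}

\begin{proof}
By (iii), $\frac d{dt}(e^tw_t)=e^t\bar\eta_t$ does not depend on $x$. Continuity
at $t=0$ gives $w_t=e^{-t}\eta_0+c(t)$ for a number $c(t)$. By (i),
\[
 p=e^{\eta_t}q_t=(X_t)_\#(e^{w_t}q_0)=e^{c(t)}(X_t)_\#b_s.
\]
Comparing total masses gives $c(t)=-\log Z_s$.
\end{proof}

The function $\Lambda(\tau)=\log\int e^{\tau\eta_0}q_0=\log Z_{1-\tau}$ is convex
and continuous on $[0,1]$, smooth on $(0,1)$, and zero at both endpoints.

\begin{theorem}[Exact entropies and the sharp rate]
\label{thm:rate}
For every solution and every $t>0$,
\begin{equation}
\label{eq:entropies}
 \KL{q_t}{p}=e^{-t}\KL{q_0}{p}+\Lambda(e^{-t}),\qquad
 \KL{p}{q_t}=e^{-t}\Lambda'(e^{-t})-\Lambda(e^{-t})<\infty.
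\end{equation}
Both $\|q_t-p\|_{L^1(\Omega)}$ and $\KL{p}{q_t}$ tend to zero as $t\to\infty$. If
$\KL{q_0}{p}<\infty$, then
\begin{equation}
\label{eq:sharp}
 \lim_{t\to\infty}e^{2t}\KL{q_t}{p}=\lim_{t\to\infty}e^{2t}\KL{p}{q_t}
 =\tfrac12\Var_{q_0}(\eta_0)\in[0,\infty],
\end{equation}
and the limit is zero only if $q_0=p$. If $\eta_0$ is bounded, both divergences
are at most $\frac18e^{-2t}(\osc\eta_0)^2$.
\end{theorem}

\begin{proof}
Write $\varepsilon=e^{-t}$. Integrating the first identity in \eqref{eq:pullback}
against $q_0$ and against $r_s$ gives \eqref{eq:entropies}. In the same way,
$\|q_t-p\|_{L^1}=\int|e^{-\eta_t}-1|\,p=\|q_0-r_s\|_{L^1}\to0$. By convexity,
$\KL{p}{q_t}\le\Lambda(2\varepsilon)-2\Lambda(\varepsilon)\to0$.

Now let $\KL{q_0}{p}<\infty$, so that $\eta_0\in L^1(q_0)$. We use monotone
convergence on $\{\eta_0<0\}$ and dominated convergence on $\{\eta_0\ge0\}$. As
$\tau\downarrow0$, they give $\Lambda'(\tau)\to-\KL{q_0}{p}$ and
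$\Lambda''(\tau)=\Var_{r_{1-\tau}}(\eta_0)\to\Var_{q_0}(\eta_0)$. Thus
\eqref{eq:entropies} becomes
\[
 \KL{q_t}{p}=\int_0^\varepsilon(\varepsilon-\tau)\Lambda''(\tau)\,d\tau,\qquad
 \KL{p}{q_t}=\int_0^\varepsilon\tau\Lambda''(\tau)\,d\tau,
\]
and \eqref{eq:sharp} follows. The last claim follows from
$\Lambda''\le\frac14(\osc\eta_0)^2$.
\end{proof}

\begin{remark}[Variational identities]
Differentiating \eqref{eq:entropies} gives
$\frac d{dt}\KL{p}{q_t}=-\Var_p(\eta_t)$ for $t>0$. If $\KL{q_0}{p}<\infty$, it
also gives $\frac d{dt}\KL{q_t}{p}=-\KL{q_t}{p}-\KL{p}{q_t}$. The two dissipation
laws of \cite{GWS} therefore hold without regularity and on $\R^d$.
\end{remark}

\section{Proof of Global Well-Posedness}
\label{sec:proof}

Given a solution and $s=1-e^{-t}\in(0,1)$, put $Y_s=X_t$,
$f_s=e^t(\eta_t-\bar\eta_t)$ and $u_s=\nabla\cG f_s$. By
Theorem~\ref{thm:pullback},
\begin{equation}
\label{eq:rescaled}
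 \dot Y_s=u_s(Y_s),\qquad (Y_s)_\#r_s=p,\qquad f_s\circ Y_s=\theta_s.
\end{equation}
In particular $(Y_s)_\#m\le p$. By \eqref{eq:path},
\begin{equation}
\label{eq:middle}
 \|f_s\|_\kappa=\|\theta_s\|_{L^\kappa(r_s)}\le C_\delta
 \qquad(\delta\le s\le1-\delta),
\end{equation}
where $C_\delta$ depends only on $\delta$, $d$ and a lower bound for $\int m$.
Since $\int hf_sp=\int h(Y_s)\theta_sr_s$ for bounded continuous $h$, the map
$s\mapsto f_s$ is weakly continuous in $L^\kappa(p)$. Finally,
$\int|\theta_s|r_s\le2Z_s^{-1}\int|\partial_sb_s|$, and $b_s(x)$ is monotone in
$s$. With $J_\delta=(0,\delta)\cup(1-\delta,1)$, this gives
\begin{equation}
\label{eq:ends}
 \int_{J_\delta}\int|\theta_s|r_s\,ds\le\mu(\delta)
 :=\frac{2}{\int m}\bigl(\|b_\delta-p\|_{L^1}+\|b_{1-\delta}-q_0\|_{L^1}\bigr),
 \qquad \lim_{\delta\downarrow0}\mu(\delta)=0.
\end{equation}

\subsection{The Poisson equation for an arbitrary target}

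Below, $U$ denotes $\Omega$ itself if $\Omega$ is bounded, and any ball $B_R$
with $R\ge1$ otherwise. Correspondingly, $U^+$ denotes $\Omega$ or $B_{2R}$. An
\emph{exhaustion} is either the constant sequence $\Omega_n=\Omega$ or, if
$\Omega=\R^d$, the sequence $\Omega_n=B_n$. Functions on $\Omega_n$ are extended
by zero, and $\cG_n$ is the solution operator on $\Omega_n$. Until
Section~\ref{subsec:uniqueness}, potentials are normalized to have zero integral
over the smallest set $U$.

\begin{lemma}[Solvability and local estimates]
\label{lem:poisson}
For every $f\in L^2_0(p)$, problem \eqref{eq:weak}--\eqref{eq:noflux} has a unique
normalized solution $\cG f$. The operator $\cG$ is linear, and
\begin{equation}
\label{eq:local}
 \|\nabla\cG f\|_{L^1(U)}\le C_U\|f\|_1,\qquad
 \|\cG f\|_{W^{2,j}(U)}\le C_U\|f\|_j\quad(j=2,\kappa).
\end{equation}
The same bounds hold for $\cG_n$ on $U\cap\Omega_n$, uniformly in $n$. If $f_n$
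has $p$-mean zero on $\Omega_n$ and $f_n\rightharpoonup f$ in $L^2(p)$, then
$\cG_nf_n\to\cG f$ in $H^1(U)$. The convergence holds in $C^1(\bar U)$ if $(f_n)$
is also bounded in $L^\kappa(p)$.
\end{lemma}

\begin{proof}
We use the truncation method of \cite{BBGGPV,BGM}. Let $T_k$ be the truncation at
$\pm k$, and let $S_k(y)=(1-|y|/k)_+$. Let $\phi$ be a solution. Then
\eqref{eq:weak} extends to every bounded $h\in H^1(p)$ that vanishes outside some
set $\{|\phi|<k\}$. To see this, multiply $h$ by a standard cutoff at radius
$R\to\infty$ and use that $\nabla\phi$ is in $L^2(p)$ on that set. Testing with
$T_k(\phi)S_l(\phi)$ and letting $l\to\infty$, we obtain from \eqref{eq:noflux}
\begin{equation}
\label{eq:truncated}
 \int_{\{|\phi|<k\}}|\nabla\phi|^2p=\int fT_k(\phi)\,p\le k\|f\|_1.
\end{equation}

\emph{Uniqueness.} For two solutions, test both equations with
$T_k(\phi_1-\phi_2)S_l(\phi_1)S_l(\phi_2)$ and subtract. This gives
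\[
 \int_{\{|\phi_1-\phi_2|<k\}}|\nabla(\phi_1-\phi_2)|^2S_l(\phi_1)S_l(\phi_2)\,p
 \le\frac kl\int_{\{|\phi_1|,|\phi_2|<l\}}(|\nabla\phi_1|+|\nabla\phi_2|)^2p.
\]
The right side tends to zero as $l\to\infty$, so $\phi_1-\phi_2$ is constant.

\emph{Estimates.} Assume $\|f\|_1=1$, and shift $\phi$ so that its median on $U$
is zero. For some $\sigma>2$, the Sobolev--Poincar\'e inequality and
\eqref{eq:truncated} give $\|T_k\phi\|_{L^\sigma(U)}^2\le Ck$. Hence
$|U\cap\{|\phi|\ge k\}|\le Ck^{-\sigma/2}$, and by Cauchy--Schwarz
\[
 \int_{U\cap\{k\le|\phi|<2k\}}|\nabla\phi|\le Ck^{1/2-\sigma/4}.
\]
Summing over $k=1,2,4,\dots$ and adding the set $\{|\phi|<1\}$ proves the first
bound in \eqref{eq:local}. On $\R^d$, the second follows from the first on $U^+$,
the Poincar\'e inequality in $L^1(U^+)$ and interior $W^{2,j}$ estimates. This
argument applies unchanged to $\cG_n$ once $\Omega_n\supset U^+$. For bounded
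$\Omega$, and for the finitely many remaining $n$, the bounds follow from the
standard global estimates for the Neumann problem.

\emph{Convergence and existence.} By \eqref{eq:local}, a subsequence of
$\phi_n=\cG_nf_n$ converges in $H^1_{\rm loc}$, and a.e.\ together with its
gradient, to a function $\phi$ satisfying \eqref{eq:weak}. Since
$T_k\phi_n\to T_k\phi$ in $L^2(p)$, Fatou's lemma and \eqref{eq:truncated} give
\[
 \frac1k\int_{\{|\phi|<k\}}|\nabla\phi|^2p\le\int f\,\frac{T_k\phi}{k}\,p.
\]
The right side tends to zero as $k\to\infty$, so $\phi$ is a solution. By
uniqueness the whole sequence converges. Convergence in $C^1(\bar U)$ follows
from the compact embedding of $W^{2,\kappa}(U)$. Existence and linearity are
classical on bounded domains. On $\R^d$ they follow by taking $\Omega_n=B_n$ and
$f_n=f-p(B_n)^{-1}\int_{B_n}fp$.
\end{proof}

\begin{lemma}[Difference quotients of the velocity]
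\label{lem:quotient}
Let $f\in L^\kappa_0(p)$, $u=\nabla\cG f$ and $0<\varepsilon\le\frac12$. If $\pi$
is a measure on $\bar U\times\bar U$ whose two marginals are at most $p$, then
\[
 \int\frac{|u(x)-u(y)|}{\varepsilon+|x-y|}\,d\pi
 \le C_U\min\Bigl\{\|f\|_2,\ \|f\|_1\log\frac1\varepsilon\Bigr\}.
\]
\end{lemma}

\begin{proof}
Extend $u$ from $U$ to $\R^d$ with a Sobolev extension operator. The first bound
follows from \eqref{eq:local}, the $L^2$ boundedness of the maximal operator $M$,
and the inequality $|u(x)-u(y)|\le C|x-y|(M|Du|(x)+M|Du|(y))$, see \cite{CDL}.

For the second, let $c$ be the $p$-average of $f$ over $U^+$. On $U^+$ write
$\cG f=\phi_1+\phi_2$, where $\phi_1$ solves the Neumann problem with source
$f-c$. If $\Omega$ is bounded, $\phi_2$ is constant. Otherwise $-\cL\phi_2=c$ and
$|c|+\|\nabla\phi_2\|_{L^1(U^+)}\le C\|f\|_1$, so interior estimates give
$|D^2\phi_2|\le C\|f\|_1$ on $\bar U$.

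We have $\nabla\phi_1(x)=\int_{U^+}\nabla_xN(x,z)f(z)p(z)\,dz$, where $N$ is the
Neumann function of $\cL$ on $U^+$. The domain and the coefficients are smooth,
so $N$ obeys the classical bounds $|D_x^jN(x,z)|\le C|x-z|^{2-d-j}$ for $j=1,2$,
see \cite{Solonnikov}. Any two points $x,y\in\bar U$ are joined in $\bar U$ by a
path of length at most $C|x-y|$. If $|x-z|\le|y-z|$, it follows that
\[
 |\nabla_xN(x,z)-\nabla_xN(y,z)|
 \le\frac{C}{|x-z|^{d-1}}\min\Bigl\{1,\frac{|x-y|}{|x-z|}\Bigr\}
 \le C(\varepsilon+|x-y|)\,k_\varepsilon(x-z),
\]
where $k_\varepsilon(z)=|z|^{1-d}/(\varepsilon+|z|)$. In general the bound holds
with $k_\varepsilon(x-z)+k_\varepsilon(y-z)$. The integral of $k_\varepsilon$ over
a fixed ball is at most $C\log(1/\varepsilon)$, and Fubini's theorem finishes the
proof.
\end{proof}

\subsection{Absence of escape to infinity}

The next estimate is the reason why no hypothesis on $p$ is needed. Its
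constants are absolute.

\begin{lemma}[The potential as a Lyapunov function]
\label{lem:escape}
Let $I\subset[0,1]$ be a compact interval, and let $(f_s)_{s\in I}$ be weakly
continuous in $L^\kappa_0(p)$. Put $\phi_s=\cG f_s$ and
\[
 F=\Bigl(\int_If_s^2\,ds\Bigr)^{1/2},\qquad
 \Phi=\Bigl(\int_I\phi_s^2\,ds\Bigr)^{1/2}.
\]
Let $\Pi$ be a measure on absolutely continuous curves $\gamma:I\to\bar\Omega$
solving $\dot\gamma_s=\nabla\phi_s(\gamma_s)$, whose time marginals are at most
$p$. Then, for every $R>0$,
\[
 \Pi\Bigl(\int_I|\dot\gamma_s|^2ds>R\Bigr)\le\int(2+9F)\min\{1,\Phi/R\}\,p.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poisson}, $\phi_s(x)$ and $\nabla\phi_s(x)$ are jointly
continuous. Let $G=(\int_I|\nabla\phi_s|^2ds)^{1/2}$ and $H=(R^2+\Phi^2)^{1/2}$.
Since $|\frac12\nabla\Phi^2|\le\Phi G$,
\[
 \int_I\nabla\phi_s\cdot\nabla\frac{\phi_s}{H}\,ds
 =\frac{G^2}{H}-\frac{|\frac12\nabla\Phi^2|^2}{H^3}\ge\frac{R^2G^2}{H^3}.
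\]
If $\Omega$ is bounded, test the equation for $\phi_s$ with $\phi_s/H$ and
integrate over $I$. This gives $\int R^2G^2H^{-3}p\le\int F\Phi H^{-1}p$, and
therefore
\begin{equation}
\label{eq:lyapunov}
 Q:=\frac1R\int_{\{\Phi<R\}}G^2p\le3\int F\min\{1,\Phi/R\}\,p.
\end{equation}
If $\Omega=\R^d$, apply this on $B_n$ to $f_s$ minus its $p$-average over $B_n$.
These averages tend to zero uniformly in $s$. By Lemma~\ref{lem:poisson}, the
corresponding $\Phi_n$ and $G_n$ converge pointwise to $\Phi$ and $G$. Fatou's
lemma and dominated convergence then give \eqref{eq:lyapunov} again.

We split the curves into three families. Those that start in $\{\Phi>R/2\}$ have
mass at most $2\int\min\{1,\Phi/R\}p$. Along any curve,
$|\frac d{ds}\Phi(\gamma_s)|\le G(\gamma_s)|\dot\gamma_s|$. So a curve that starts
in $\{\Phi\le R/2\}$ and reaches $\{\Phi\ge R\}$ satisfies
\[
 \int_I\bigl(\mathbf 1_{\{\Phi<R\}}\,G\,|\nabla\phi_s|\bigr)(\gamma_s)\,ds\ge R/2.
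\]
Because $\int_I|\nabla\phi_s|\,ds\le G$, the $\Pi$-integral of the left side is at
most $RQ$. These curves therefore have mass at most $2Q$. The remaining curves
stay in $\{\Phi<R\}$, and the integral of $\int_I|\dot\gamma_s|^2ds$ over them is
at most $RQ$. Among them, those with $\int_I|\dot\gamma_s|^2ds>R$ have mass at
most $Q$. Adding the three bounds and using \eqref{eq:lyapunov} proves the lemma.
\end{proof}

\subsection{Global existence by compactness}

\begin{proposition}
\label{prop:compactness}
Let $(\Omega_n)$ be an exhaustion and $p_n=p\mathbf 1_{\Omega_n}/p(\Omega_n)$. Let
$(q^n,X^n)$ be solutions on $\Omega_n$ with target $p_n$, and suppose that $q^n_0$
converges in $L^1(\Omega)$ to a positive density $q_0$. Then a subsequence
converges, in the sense of Theorem~\ref{thm:existence}(c), to a solution with
datum $q_0$ that has the properties in Theorem~\ref{thm:existence}(b).
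\end{proposition}

\begin{proof}
An index $n$ marks the objects attached to the $n$th solution. We may assume that
$q^n_0\to q_0$ a.e. By \eqref{eq:path} and dominated convergence, with majorants
$C(p_n+q^n_0)$,
\begin{equation}
\label{eq:path-limit}
 m_n\to m,\quad b^n_s\to b_s,\quad (\theta^n_s)^jr^n_s\to\theta_s^jr_s
 \quad\text{in }L^1(\Omega)\qquad(0<s<1,\ j=0,1,2).
\end{equation}
Likewise $\int\eta^n_0r^n_s\to\int\eta_0r_s$. In particular
$\mu_n(\delta)\to\mu(\delta)$, and \eqref{eq:middle} is uniform in $n$.

\emph{Step 1: tightness.} Let $J$ be one of the two intervals of $J_\delta$, and
let $0<l\le1$. If a curve lies in $B_R$ at the left end of $J$ and has length
greater than $l$ on $J$, then it travels a distance $l$ inside $B_{R+1}$. Using
$(Y^n_s)_\#m_n\le p_n$, Markov's inequality, \eqref{eq:local} and
\eqref{eq:ends}, we get
\begin{equation}
\label{eq:short}
 m_n\Bigl(\int_J|\dot Y^n_s|\,ds>l\Bigr)\le p_n(B_R^c)+\frac{C_R\,\mu_n(\delta)}{l}.
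\end{equation}
For fixed $n$, let $\delta\to0$ and then $R\to\infty$. This shows that a.e.\ curve
has finite length, and so extends continuously to $s=1$. Let $\Pi_n$ be the image
of $m_n$ under $x\mapsto Y^n(x)\in C([0,1];\bar\Omega)$.

Apply Lemma~\ref{lem:escape} on $\Omega_n$ with $I=[\delta,1-\delta]$. By
\eqref{eq:middle} and \eqref{eq:local}, $\int F_n^2p_n\le C_\delta$, and
$\Phi_n\le C_{\delta,U}$ on $U\cap\Omega_n$. Hence
\[
 \Pi_n\Bigl(\int_I|\dot\gamma_s|^2ds>R\Bigr)
 \le C_\delta\bigl(p_n(U^c)+C_{\delta,U}^2R^{-2}\bigr)^{1/2}.
\]
This is small uniformly in $n$ if first $U$ and then $R$ is chosen large. The
other curves satisfy $|\gamma_s-\gamma_{s'}|\le(R|s-s'|)^{1/2}$ on $I$. Combining
this with \eqref{eq:short}, we find for every $l\in(0,1]$
\[
 \lim_{\tau\downarrow0}\limsup_{n\to\infty}\,
 \Pi_n\Bigl(\sup_{|s-s'|\le\tau}|\gamma_s-\gamma_{s'}|>3l\Bigr)=0.
\]
The initial marginals $m_n$ are tight, so $(\Pi_n)$ is tight. Along a subsequence
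it converges narrowly to a measure $\Pi$. Its initial marginal is $m$, and all its
time marginals are at most $p$.

\emph{Step 2: the limit velocity.} If $g_n$ vanishes outside $\Omega_n$,
$g_n\to g$ in $L^1(\Omega)$, and $h$ is bounded and continuous, then
\[
 \int h(Y^n_s)\,g_n\to\int h(\gamma_s)\,\frac gm(\gamma_0)\,d\Pi.
\]
For $g_n=cm_n$ with $c$ bounded and continuous this is narrow convergence. The
general case follows because such $c$ are dense in $L^1(m)$. We apply this to
$r^n_s$ and $\theta^n_sr^n_s$. In view of \eqref{eq:middle}, for each $s\in(0,1)$
we get $f^n_s\rightharpoonup f_s$ in $L^\kappa_0(p)$, and
\begin{equation}
\label{eq:limit}
 \int h\,p=\int h(\gamma_s)\,\frac{r_s}{m}(\gamma_0)\,d\Pi,\qquad
 \int hf_s\,p=\int h(\gamma_s)\,\frac{\theta_sr_s}{m}(\gamma_0)\,d\Pi.
\end{equation}
Thus $\|f_s\|_\kappa\le C_\delta$ on $[\delta,1-\delta]$, the map $s\mapsto f_s$
is weakly continuous, and $\|f_s\|_1\le\int|\theta_s|r_s$.

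Put $u_s=\nabla\cG f_s$. By Lemma~\ref{lem:poisson}, $u^n_s\to u_s$ locally
uniformly for each $s$, with local bounds that are uniform for
$s\in[\delta,1-\delta]$. By Skorokhod's representation theorem, the normalized
$\Pi_n$ are the laws of random curves that converge uniformly almost surely.
Passing to the limit in the integral form of the ODE shows that $\Pi$-a.e.\ curve
solves $\dot\gamma_s=u_s(\gamma_s)$ on $(0,1)$. Moreover, by \eqref{eq:local} and
\eqref{eq:ends},
\[
 \int\int_0^1(\mathbf 1_{\bar U}|u_s|)(\gamma_s)\,ds\,d\Pi
 \le C_U\int_0^1\|f_s\|_1\,ds<\infty.
\]
Each curve lies in some $\bar U$. Hence $\Pi$-a.e.\ curve is absolutely continuous
on $[0,1]$.

\emph{Step 3: a curve is determined by its position at any one time.} Fix
$s_0\in[0,1]$. Disintegrate $\Pi=\int\Pi^y\,d\nu(y)$ with respect to
$y=\gamma_{s_0}$, and let $\Sigma=\int\Pi^y\otimes\Pi^y\,d\nu(y)$. Let $A_U$ be the
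set of pairs of curves contained in $\bar U$. For $\Sigma$-a.e.\
$(\gamma,\gamma')$ we have $\gamma_{s_0}=\gamma'_{s_0}$, and so
\[
 \log\Bigl(1+\frac{\|\gamma-\gamma'\|_\infty}{\varepsilon}\Bigr)
 \le\int_0^1\frac{|u_s(\gamma_s)-u_s(\gamma'_s)|}
 {\varepsilon+|\gamma_s-\gamma'_s|}\,ds.
\]
Integrate over $A_U$. Apply the first bound of Lemma~\ref{lem:quotient} for
$s\in[\delta,1-\delta]$ and the second for $s\in J_\delta$. This gives
\[
 \int_{A_U}\log\Bigl(1+\frac{\|\gamma-\gamma'\|_\infty}{\varepsilon}\Bigr)d\Sigma
 \le C_{\delta,U}+C_U\,\mu(\delta)\log\frac1\varepsilon.
\]
Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. Fatou's lemma gives
$\Sigma(A_U\cap\{\gamma\ne\gamma'\})\le C_U\mu(\delta)$. Since $\delta$ and $U$ are
arbitrary, $\Pi^y$ is a Dirac mass for $\nu$-a.e.\ $y$.

Taking $s_0=0$, we find that $\Pi$ is the image of $m$ under a measurable map
$x\mapsto Y(x)$. Taking $s_0=s$, we find a Borel map $\Psi_s$ with
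$\Psi_s\circ Y_s=\mathrm{id}$ a.e. By \eqref{eq:limit}, $(Y_s)_\#r_s=p$, and this
extends to $s=1$ by continuity. It follows that $Y_s\circ\Psi_s=\mathrm{id}$ a.e.\
as well. The second identity in \eqref{eq:limit} now says that
$f_s=\theta_s\circ\Psi_s$. Thus \eqref{eq:rescaled} holds.

\emph{Step 4: return to the original variables.} For $s=1-e^{-t}\in(0,1)$ define
\begin{equation}
\label{eq:reconstruct}
 X_t=Y_s,\qquad
 \eta_t=(1-s)\Bigl(f_s+\int\eta_0r_s\Bigr)-\log Z_s,\qquad q_t=pe^{-\eta_t}.
\end{equation}
Then $\eta_t\circ X_t$ equals $w_t:=(1-s)\eta_0-\log Z_s=\log(r_s/q_0)$ a.e. Hence
$q_t=(X_t)_\#(e^{-w_t}r_s)=(X_t)_\#q_0$, which is (i). Property (ii) follows from
$\eta_t-\bar\eta_t=(1-s)f_s$ and $ds/dt=1-s$. Since
$\partial_s\log Z_s=-\int\eta_0r_s$, we have
$\dot w_t=-(1-s)\theta_s=-(w_t-\bar\eta_t)$. Also $w_t\to\eta_0$ as $t\to0$, so
(iii) holds. Steps 2 and 3 give the properties in
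Theorem~\ref{thm:existence}(b), with $X_\infty=Y_1$.

It remains to prove the stated convergence. Choose a continuous map
$\tilde Y:\bar\Omega\to C([0,1];\R^d)$ close to $Y$ in $m$-measure, and test
$\Pi_n\to\Pi$ with $\min\{1,\|\gamma-\tilde Y(\gamma_0)\|_\infty\}$. This shows
that $\|Y^n-Y\|_\infty\to0$ in $m$-measure, hence in $p$-measure. By
\eqref{eq:path-limit},
\[
 \int(f^n_s)^2p_n=\int(\theta^n_s)^2r^n_s\to\int\theta_s^2r_s=\|f_s\|_2^2,
\]
so $f^n_s\to f_s$ strongly in $L^2(p)$. The formula for $\eta_t$ in
\eqref{eq:reconstruct} also holds for the $n$th solution. Therefore
$\eta^n_t\to\eta_t$ in $L^2(p)$, and Scheff\'e's lemma gives $q^n_t\to q_t$ in
$L^1(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
For (a), take an exhaustion by bounded domains, and probability densities $q^n_0$
that are smooth and positive on $\bar\Omega_n$ and converge to $q_0$ in $L^1$.
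Apply Proposition~\ref{prop:compactness} to the solutions of
Remark~\ref{rem:classical}. Part (c) is the case $\Omega_n=\Omega$. Part (b)
follows by applying the proposition to a constant sequence of solutions.
\end{proof}

\subsection{Uniqueness}
\label{subsec:uniqueness}

We treat the three cases together by means of a weight $W$ and the length
$\ell=\sqrt W$. In cases (A) and (B), let $W=1$ and $K=\Omega$. In case (C), let
$W=A_0+\jx^{2-a}$, where the constant $A_0>0$ is fixed in the next proof. Then
\[
 \cL W\le(2-a)\jx^{-a}(d-x\cdot\nabla V)\le-2c
 \quad\text{outside a centered ball $K$},
\]
where $K$ and $c>0$ do not depend on $A_0$. In all cases $|\nabla\ell|\le1$ and
$|D^2W|\le C$. From now on $\phi=\cG f$ is normalized by $\int_K\phi\,p/W=0$.
Define
\[
 \|\phi\|_*^2=\|\nabla\phi/\ell\|_2^2+\|\phi/W\|_2^2.
\]
With $z=\phi/W$ we have $\ell\nabla z=\nabla\phi/\ell-2z\nabla\ell$. So
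$\|\phi\|_*$ is equivalent to $\|\ell\nabla z\|_2+\|z\|_2$.

\begin{lemma}[Weighted coercivity]
\label{lem:coercive}
For $f\in L^2_0(p)$ and $\phi=\cG f$,
\[
 \|\phi\|_*\le C\|f\|_2,\qquad \|\phi\|_*^2\le C\int f\,\frac\phi W\,p.
\]
In case (C), moreover, $|\phi|\le C\|f\|_\infty W$.
\end{lemma}

\begin{proof}
In cases (A) and (B) a Poincar\'e inequality holds. The variational solution then
exists and has finite energy. It therefore equals $\cG f$, and both bounds follow.

In case (C) we use the Lyapunov method, as in \cite{BBCG}. Let $f_n$ be $f$ minus
its $p$-average over $B_n\supset K$. Let $\phi_n=\cG_nf_n$, with the new
normalization, and $z_n=\phi_n/W$. Integration by parts gives
\[
 \int_{B_n}f_nz_np=\int_{B_n}\Bigl(W|\nabla z_n|^2-\tfrac12z_n^2\,\cL W\Bigr)p
 +\frac12\int_{\partial B_n}z_n^2\,\partial_\nu W\,p\,dS.
\]
The boundary term is nonnegative. Since $z_n$ has $p$-mean zero on $K$, we have
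$\int_Kz_n^2p\le C_K\int_K|\nabla z_n|^2p$. With the choice
$A_0=C_K(2c+\sup_K|\cL W|)$, we obtain
\[
 \int_{B_n}f_nz_np\ge\int_{B_n}\Bigl(\tfrac12W|\nabla z_n|^2+cz_n^2\Bigr)p.
\]
So $z_n$ is bounded in $L^2(p)$, and by Lemma~\ref{lem:poisson} it converges weakly
to $\phi/W$. Since $f_n\to f$ in $L^2(p)$, both bounds follow by lower
semicontinuity.

If $|f|\le1$, then $|f_n|\le2$, and $|\phi_n|\le C_1$ on $K$ by \eqref{eq:local}.
The functions $h=\pm\phi_n-C_1-W/c$ are negative on $K$. They satisfy $\cL h\ge0$
on $B_n\setminus K$ and $\partial_\nu h\le0$ on $\partial B_n$. Testing with $h_+$
gives $h\le0$. Now let $n\to\infty$.
\end{proof}

\begin{lemma}[Smoothing up to the length $\ell$]
\label{lem:smoothing}
There are $c_1,C>0$ with the following property. Let $v$ solve
$\partial_tv=\cL v$ for $t>0$, with the Neumann condition in case (A). Then, for
$0<t\le c_1W(x)$ and $j=1,2$,
\[
 |D^jv(t,x)|\le Ct^{-j/2}\sup\{|v(t',y)|:\ 0<t'\le t,\ W(y)\le CW(x)\}.
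\]
\end{lemma}

\begin{proof}
In case (A) this is the rescaled local Schauder estimate \cite{Lieberman}. In the
other cases we follow the drift, as in \cite{KP}. Let $\dot\xi=\nabla V(\xi)$ and
$\xi(t)=x$. For $0<t'\le t$ and $|y|\le\sqrt t$, the function
$\tilde v(t',y)=v(t',\xi(t')+y)$ solves
\[
 \partial_{t'}\tilde v=\Delta\tilde v-\beta\cdot\nabla\tilde v,\qquad
 \beta(t',y)=\nabla V(\xi(t')+y)-\nabla V(\xi(t')).
\]
In case (C) we have $W|\nabla V|+\ell\le C\jx$. So, for small $c_1$, all the points
$\xi(t')+y$ lie within distance $\jx/2$ of $x$. In both cases, therefore,
$W\le CW(x)$ and $|D^2V|\le C/t$ at these points. After parabolic rescaling to the
unit cylinder, $\beta$ and $D_y\beta$ are bounded by a constant.

For the heat equation with a bounded drift, the interior $W^{2,1}_\sigma$ estimate
with $\sigma>d+2$ bounds the gradient on a smaller cylinder by the suprema of the
solution and the source \cite{Lieberman}. Apply it first to $\tilde v$, and then to
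$\partial_i\tilde v$, whose source is $-\partial_i\beta\cdot\nabla\tilde v$.
\end{proof}

\begin{lemma}[Logarithmic elliptic control]
\label{lem:split}
Let $f\in L^2_0(p)$ with $|f|\le1$, and let $0<\varepsilon\le\frac12$. There is
$\psi\in C^2(\R^d)$ such that
\[
 |D^j\psi|\le C\,\ell^{2-j}\log\frac1\varepsilon\quad(j=0,1,2),\qquad
 \|\cG f-\psi\|_*\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $P_t$ be the Markov semigroup of the Dirichlet form $\|\nabla h\|_2^2$ on
$H^1(p)$. Then $|P_tf|\le1$. By Lemma~\ref{lem:smoothing} and the semigroup
property,
\begin{equation}
\label{eq:semigroup}
 |D^jP_tf|\le C\min\{t,W\}^{-j/2}\qquad(j=0,1,2).
\end{equation}

In cases (A) and (B), let $\lambda$ be the spectral gap. Put
$T=\varepsilon^2+\lambda^{-1}\log(1/\varepsilon)$ and
$\psi=\int_{\varepsilon^2}^TP_tf\,dt$. The bounds on $\psi$ follow from
\eqref{eq:semigroup}. In case (A) we extend $\psi$ to $\R^d$ with comparable $C^2$
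norm. Furthermore,
\[
 \cG f-\psi=\int_0^{\varepsilon^2}P_tf\,dt+\cG P_Tf.
\]
The first term has $C^1$ norm at most $C\varepsilon$ by \eqref{eq:semigroup}. The
second satisfies $\|\cG P_Tf\|_*\le C\|P_Tf\|_2\le C\varepsilon$.

In case (C), fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$
and $0$ on $[1,\infty)$. Set
\[
 \zeta_t(x)=\zeta\Bigl(\frac{t}{\varepsilon^2c_1W(x)}\Bigr),\qquad
 \chi=\int_0^\infty\zeta_t\,P_tf\,dt,\qquad \psi=\cG f-\chi.
\]
We have $|D^j\zeta_t|\le C\ell^{-j}\le Ct^{-j/2}$ for $t\le c_1W$. So
\eqref{eq:semigroup} gives $|\chi|\le C\varepsilon^2W$ and
$|\nabla\chi|\le C\varepsilon\ell$, and hence $\|\chi\|_*\le C\varepsilon$.

The function $v(t)=\cG f-\int_0^tP_{t'}f\,dt'$ satisfies
$\partial_tv=-P_tf=\cL v$, so it is smooth for $t>0$. By Lemma~\ref{lem:coercive},
$|v(t)|\le CW+t$. Fix $x_0$ and put $\tau=c_1W(x_0)$. Near $x_0$,
\[
 \psi=v(\tau)+\int_0^\tau(1-\zeta_t)P_tf\,dt.
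\]
Lemma~\ref{lem:smoothing} gives $|D^jv(\tau,x_0)|\le C\ell(x_0)^{2-j}$. The $j$th
derivative of the integral at $x_0$ is at most
$C\int_{\varepsilon^2\tau/2}^\tau t^{-j/2}dt\le C\ell(x_0)^{2-j}\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniqueness}]
Let $(Y,f,u)$ and $(Y',f',u')$ come from two solutions with datum $q_0$. Both
satisfy \eqref{eq:rescaled}, with the same $r_s$ and $\theta_s$. Define
\[
 \varrho_s=\min\Bigl\{\frac12,\frac{|Y_s-Y'_s|}{\ell(Y_s)}\Bigr\},\qquad
 E(s)=\int\varrho_s^2\,r_s.
\]
By \eqref{eq:data} and \eqref{eq:path}, $\|\theta_s\|_{L^2(r_s)}$ is bounded on
$(0,1)$. By Lemma~\ref{lem:coercive}, so are $\|u_s/\ell\|_2$ and
$\|u'_s/\ell\|_2$. Where $\varrho_s<\frac12$, the $1$-Lipschitz function $\ell$ is
within a factor $2$ of $\ell(Y_s)$ on the segment $[Y_s,Y'_s]$. It follows that $E$
is absolutely continuous, $E(0)=0$, and for a.e.\ $s$
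\begin{equation}
\label{eq:derivative}
 \dot E\le\int\varrho^2|\theta|\,r
 +2\int_{\{\varrho<1/2\}}\varrho\,
 \frac{|u(Y)-u'(Y')|+\varrho\,|u(Y)|}{\ell(Y)}\,r.
\end{equation}
Here and below the index $s$ is omitted. Fix such an $s$, let
$0<\varepsilon\le e^{-3}$, and put $L=\log(1/\varepsilon)$. Constants will not
depend on $s$ or $\varepsilon$.

\emph{Step 1: truncation.} Let $\tilde\theta$ be
$\eta_0\mathbf 1_{\{|\eta_0|\le k\}}$ minus its $r$-mean. We have
$\eta_0^2r\le C\eta_0^2(p+q_0)\le C\exp(\frac12e^{c_0|\eta_0|})p$. So
\eqref{eq:data} gives
\[
 \|\theta-\tilde\theta\|_{L^2(r)}^2\le C\exp(-\tfrac12e^{c_0k})\le\varepsilon^2
 \qquad\text{for }k=C_2\log L,
\]
if $C_2\ge1$ is large enough. Now $\tilde\theta$ is a Borel function of $\theta$.
Composing that function with $f$ and with $f'$ gives $g,g'\in L^2_0(p)$ such that
\[
 g\circ Y=g'\circ Y'=\tilde\theta,\qquad |g|,|g'|\le2k,\qquad
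 \|f-g\|_2,\ \|f'-g'\|_2\le\varepsilon.
\]
Lemma~\ref{lem:split} provides $\psi$ and $\psi'$ with
\[
 |D^j\psi|+|D^j\psi'|\le CkL\,\ell^{2-j},\qquad
 \|\cG g-\psi\|_*+\|\cG g'-\psi'\|_*\le Ck\varepsilon.
\]

\emph{Step 2: the difference of the potentials.} Let $\varphi=\cG(g-g')$. Write
$z=\varphi/W=z_1+z_2$ with $z_1=(\psi-\psi')/W$. Then
\[
 |D^jz_1|\le CkL\,\ell^{-j},\qquad
 \|\ell\nabla z_1\|_2\le C(\|\varphi\|_*+k\varepsilon),\qquad
 \|z_2\|_2\le Ck\varepsilon.
\]
Use Taylor's formula where $\varrho<\frac12$, and the bound on $|z_1|$ where
$\varrho=\frac12$. In both cases
\[
 |z_1(Y)-z_1(Y')|\le(\ell|\nabla z_1|)(Y)\,\varrho+CkL\varrho^2.
\]
Both $Y$ and $Y'$ send $r$ to $p$. Lemma~\ref{lem:coercive} therefore yields
\[
 \|\varphi\|_*^2\le C\int(g-g')z\,p
 =C\int\tilde\theta\,\bigl(z(Y)-z(Y')\bigr)r
 \le Ck\bigl(\|\varphi\|_*\sqrt E+kLE+k\varepsilon\bigr).
\]
Hence $\|\varphi\|_*^2\le Ck^2(LE+\varepsilon)$, and so
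\begin{equation}
\label{eq:difference}
 \sqrt E\,\|\varphi\|_*\le Ck(LE+\varepsilon).
\end{equation}

\emph{Step 3: the Osgood inequality.} By Step 1 and Lemma~\ref{lem:coercive},
\[
 \|(u-\nabla\psi)/\ell\|_2\le Ck\varepsilon,\qquad
 \|(u'-\nabla\psi)/\ell\|_2\le Ck\varepsilon+\|\varphi\|_*.
\]
Where $\varrho<\frac12$, we also have
$|\nabla\psi(Y)-\nabla\psi(Y')|+\varrho|\nabla\psi(Y)|\le CkL\,\ell(Y)\varrho$.
The first term in \eqref{eq:derivative} is at most $2kE+\varepsilon$. In the
second we add and subtract $\nabla\psi$, and apply Cauchy--Schwarz and
\eqref{eq:difference}. The result is
\[
 \dot E\le Ck(LE+\varepsilon)
 \le C\Bigl(E\log\frac1\varepsilon+\varepsilon\Bigr)\log\log\frac1\varepsilon.
\]
At almost every time with $0<E\le e^{-3}$ we may take $\varepsilon=E$, which gives
$\dot E\le CE\log\frac1E\log\log\frac1E$. The reciprocal of the right side is not
integrable at $E=0$. Osgood's lemma gives $E\equiv0$. Thus the two flows coincide,
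and by (i) so do the densities.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Weighted Laplacian flow can be started from any positive density and driven to any
smooth positive target, on a bounded domain or on $\R^d$. Its particles converge to
exact samples of the target. The law of the log-density ratio is the same for all
solutions with a given datum, and it fixes the entropy decay at the rate $e^{-2t}$
whenever $\eta_0\in L^2(q_0)$ and $q_0\ne p$.

Uniqueness is proved here under more restrictive hypotheses than existence. We do
not know whether it holds without \eqref{eq:data}, or for targets outside (A)--(C).
For example, a Gaussian datum with a Cauchy target, and a product of Cauchy laws on
the whole plane, are covered by Theorems~\ref{thm:existence} and~\ref{thm:rate} but
not by Theorem~\ref{thm:uniqueness}. The continuous dependence we obtain is
qualitative, and rates for the approximation of $\R^d$ by bounded domains would be
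needed for an error analysis.

\end{document}
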